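# Stable Recourse under Actionability Constraints Is Cheap or Blocked: In-Context Learning on Strongly Log-Concave and Weakly Dependent Tabular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recourse must respect actionability constraints: some features are immutable, and others move in one direction only. The known cost bound for recourse under in-context learning (ICL) covers one linear attention layer and omits these constraints. We prove cost bounds that include them and hold for every predictor, in two settings. The first has a strongly log-concave population of scale $\sigma$ and a closed convex set of allowed changes. The second has $d$ finite-valued features with a dependence parameter $\theta<1$ and a reflexive, transitive constraint on each feature.

Call a recourse rule $\kappa$-stable if its outputs have density at most $\kappa$ relative to the population, which limits how much advice a change of context can invalidate. We show that every feasible $\kappa$-stable rule, however costly, can be rerouted to a cheap feasible rule that serves the same people and has the same output distribution. In the first setting, the share of the population that moves a distance of at least $r$ is at most $\sqrt\kappa\,e^{-r^2/(8\sigma^2)}$. In the second, the share that changes at least $k$ features is at most $\sqrt\kappa\,e^{-(1-\theta)k^2/(2d)}$. The first exponent, and the second at $\theta=0$, are optimal even without constraints. For transitive constraints, it follows that nearly everyone either has cheap recourse or is confined to a region with almost no accepted population. These are existence results and do not supply a query-efficient search.

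## 1. Introduction

When a model denies someone a loan, algorithmic recourse tells that person what to change in order to be approved (Wachter et al., 2017). Such advice is useful only if it can be followed. Birthplace is fixed, education cannot decrease, and only some occupations are reachable from a given one (Ustun et al., 2019).

Tabular decisions can now be made by in-context learners, which predict from labeled examples supplied at inference time (Hollmann et al., 2025). Dong et al. (2026) began the study of recourse for these models. They ask whether recourse is well-defined, whether it is stable across contexts, and whether it can be computed from black-box access. For a trained linear self-attention layer, they give conditions for feasibility and, with Gaussian features, a high-probability cost bound.

Their experiments go well beyond this theory. They use nonlinear models, enforce immutability and monotonicity, and search for sparse changes, whereas the cost bound concerns unconstrained changes for a linear score. The difference matters: one immutable feature can make recourse arbitrarily expensive even for a linear score (Example 6.1). We therefore ask what can be guaranteed about constrained recourse when nothing is known about the predictor.

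In this work, we answer the question for strongly log-concave populations with convex constraints, and for weakly dependent finite-valued features with transitive per-feature constraints. The answer links cost to stability. Constraints determine who can receive stable recourse. Those who can receive it can be served with the same cost tails that classical concentration of measure gives without constraints.

Our contributions, within these two settings, are as follows.

- We prove that every feasible stable recourse rule can be rerouted to have dimension-free Euclidean cost in the first setting, and $O(\sqrt d)$ changed features in the second, for all but a small share of the population (Theorem 4.7). Nothing is assumed about the architecture, the pre-training or the context.
- For transitive constraints, we prove a dichotomy that assumes no stability. Nearly all individuals without cheap recourse lie in a region that they cannot leave and that contains almost no accepted population (Theorem 4.9).
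- To obtain these results, we prove transport inequalities of Talagrand and Marton type for couplings that must obey the constraints (Lemmas 4.4 and 4.5). They require only that some feasible coupling exists, and they allow dependent features.

## 2. Related Work

**Algorithmic Recourse.** Ustun et al. (2019) study feasibility and cost for linear classifiers, and Dong et al. (2026) do so for linear attention. Kothari et al. (2024) verify whether the constraints leave a given individual any recourse. Upadhyay et al. (2021) study robustness to model change. Pawelczyk et al. (2020) show that recourse supported by the data can be more robust than sparse recourse, at a higher cost. Ehyaei et al. (2024) formulate recourse for a population as optimal transport, a view that we share.

**Concentration and Constrained Transport.** Without constraints, most points lie near any set of moderate measure (Talagrand, 1995, 1996; Marton, 1996). This principle underlies existence results for adversarial examples (Mahloujifar et al., 2019) and has algorithmic versions (Etesami et al., 2020; Beigi et al., 2025). Immutable features can be handled by conditioning on them, but one-way features cannot.

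Monotonicity testing has produced directed isoperimetric and Poincaré inequalities (Khot et al., 2018; Ferreira Pinto, 2024; Fei and Ferreira Pinto, 2025). These bound the distance to monotonicity under uniform measures, and Ferreira Pinto's proof uses monotone transport plans. Jimenez and Santambrogio (2012) study optimal maps under convex constraints, and Nutz and Wang (2022) study one-way transport on the line. To our knowledge, this literature does not contain the transport–entropy inequalities proved here.

**Convexity of Entropy.** Our method comes from displacement convexity (McCann, 1997). The Jacobian computation in Appendix A.2 is known for smooth convex costs (Cordero-Erausquelin et al., 2004), and McCann (2020) proves entropy convexity for transport inside light cones. The discrete interpolation and entropy computation in Appendix A.3 adapt ideas of Ollivier and Villani (2012), Gozlan et al. (2014), Hillion (2014), Léonard (2016), and especially Samson (2022) and Rapaport and Samson (2023). Our addition is that the structure these arguments need survives actionability constraints, with bounds that do not depend on the constraints.

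## 3. Preliminaries

Let $\mu$ be the distribution of individuals on a space $\mathcal X$ with $d$ features. We write $\|\cdot\|$ for the Euclidean norm and $\ell(x,y)$ for the number of features on which $x$ and $y$ differ. For probability measures $\alpha,\beta$, set
$$H(\alpha)=\int\ln\frac{d\alpha}{d\mu}\,d\alpha,\qquad \Delta(\alpha,\beta)=\sqrt{H(\alpha)}+\sqrt{H(\beta)}.$$

**In-context Learning.** A context $\mathcal C$ of $M$ labeled examples induces a predictor $f_{\mathcal C}$. Its *accepted set* $A_{\mathcal C}$ consists of the inputs that receive the desired label. We assume only that this set is Borel, so binary and multi-class tasks are treated alike. A generic accepted set is denoted by $A$.

**Algorithmic Recourse.** An individual $x$ can reach the points of a set $\Omega(x)\ni x$. The pair $(x,y)$ is *feasible* if $y\in\Omega(x)$, and $y$ is a *recourse* for $x$ if also $y\in A$. The constraints are *transitive* if $y\in\Omega(x)$ implies $\Omega(y)\subseteq\Omega(x)$.

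A *plan* is a measure $\pi$ on feasible pairs whose first marginal is at most $\mu$. It describes a possibly randomized rule that advises part of the population, and its mass is the share served. It is a plan *for* $A$ if it is concentrated on $A^c\times A$.

**Stability.** For $\kappa>0$, a plan is *$\kappa$-stable* if its second marginal is at most $\kappa\mu$. For a plan for $A$, this is equivalent to
$$\pi\{y\notin A'\}\le\kappa\,\mu(A\setminus A')\quad\text{for every Borel set }A'.\tag{1}$$
Thus a new context that changes the decision on a share $\varepsilon$ of the population invalidates advice of mass at most $\kappa\varepsilon$.

## 4. Theoretical Analysis

We first specify the populations and constraints. We then determine who can be served stably, and finally bound what it costs. All proofs are in Appendix A.

### 4.1 Problem Setup

**Setting (G): strongly log-concave features.** The set $\mathcal X\subseteq\mathbb R^d$ is open and convex. The population has density $e^{-V}$ on $\mathcal X$, where $V(x)-\|x\|^2/(2\sigma^2)$ is convex. The constraints are
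$$\Omega(x)=(x+K)\cap\mathcal X$$
for a closed convex set $K\ni0$. They are transitive when $K$ is a cone.

This includes the population $\mathcal N(0,\Lambda)$ of Dong et al., with $\sigma^2=\|\Lambda\|_{\rm op}$. Cones express immutability, monotonicity and linked changes, such as requiring age to grow at least as much as years of education. General convex sets also express limits on the size of a change.

**Setting (T): weakly dependent tabular features.** The set $\mathcal X=\prod_j\mathcal X_j$ is finite and $\mu$ is positive on it. Each feature has a reflexive and transitive relation $\preceq_j$, and
$$\Omega(x)=\{y:x_j\preceq_j y_j\text{ for all }j\}.$$
This covers free, immutable, monotone and partially ordered features. Linked features can be merged into one.

For $i\ne j$, let $z^i$ and $z^j$ be obtained from $z$ by resetting feature $i$ and feature $j$, respectively, and let $z^{ij}$ carry both changes. Define
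$$R_{ij}=\max_{z,z^i,z^j}\sqrt{\frac{\mu(z)\mu(z^{ij})}{\mu(z^i)\mu(z^j)}}-1,\qquad R_{ii}=0.$$
The matrix $R$ is symmetric with nonnegative entries. We assume that its largest eigenvalue $\theta$ satisfies $\theta<1$.

Independent features have $\theta=0$. If $\mu(x)\propto\exp\big(\sum_jh_j(x_j)+\sum_{i<j}J_{ij}(x_i,x_j)\big)$, then $R_{ij}\le e^{2\|J_{ij}\|_\infty}-1$. The fields $h_j$ and the number of values of each feature are unrestricted.

### 4.2 Feasibility Guarantees

A Borel set $U$ is a *trap* if $\Omega(x)\subseteq U$ for all $x\in U$. The next statement is a form of max-flow min-cut duality.

**Proposition 4.1.** *Assume (T), or (G) with $K$ a cone, and let $D\subseteq A^c$ be measurable. Among the $\kappa$-stable plans concentrated on $D\times A$ there is one of largest mass, and this mass equals*
$$\min_{U\text{ a trap}}\big[\mu(D\setminus U)+\kappa\,\mu(A\cap U)\big].$$
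*If $U$ attains the minimum, every largest plan serves almost all of $D\setminus U$, and $\mu(A\cap U)\le\mu(U)/(\kappa+1)$.*

Let $s_\kappa(A)$ be the supremum of the masses of $\kappa$-stable plans for $A$.

**Proposition 4.2.** *For $\kappa\ge1$ and any accepted sets $A,A'$,*
$$|s_\kappa(A)-s_\kappa(A')|\le\kappa\,\mu(A\triangle A').$$

**Remark 4.3.** Suppose that the disagreement between an in-context learner and a classical model tends to zero as $M$ grows. Then the share that can be served stably converges to the classical share. Neither proposition says anything about cost, and the plans involved may change every feature.

### 4.3 Upper Bound of Optimal Recourse Cost

We begin with two transport inequalities. In both, $\alpha$ and $\beta$ are probability measures with finite relative entropies that admit at least one feasible coupling.

**Lemma 4.4 (Constrained Quadratic Transport).** *In setting (G), there is a feasible coupling $(X,Y)$ of $\alpha$ and $\beta$ with*
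$$\mathbb E\|Y-X\|^2\le2\sigma^2\Delta(\alpha,\beta)^2.\tag{2}$$
*If $\alpha\le\kappa_0\mu$ and $\beta\le\kappa_1\mu$, it also satisfies*
$$\mathbb E\exp\!\Big(\frac{\|Y-X\|^2}{8\sigma^2}\Big)\le\sqrt{\kappa_0\kappa_1}.\tag{3}$$

**Lemma 4.5 (Constrained Sparse Transport).** *In setting (T), among the feasible couplings of $\alpha$ and $\beta$ that minimize $\mathbb E\,\ell(X,Y)$, there is one with*
$$\sum_j\mathbb P(X_j\ne Y_j)^2\le\frac{\Delta(\alpha,\beta)^2}{2(1-\theta)},\tag{4}$$
$$\mathbb E\sum_j\mathbb P(X_j\ne Y_j\mid X)^2\le\frac{2\Delta(\alpha,\beta)^2}{1-\theta}.\tag{5}$$
*Both inequalities remain true after conditioning on any event $\{X\in D\}$ of positive probability, with $\alpha,\beta$ replaced by the conditional marginals.*

**Remark 4.6.** The constraints do not appear on the right-hand sides. For $\alpha=\mu$, inequality (2) has the constant of Talagrand's unconstrained inequality, and (4) with $\theta=0$ has the constant of Marton's.

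**Theorem 4.7 (Rerouting).** *For every $\kappa$-stable plan $\pi$ there is a plan $\pi^*$ with the same two marginals such that the following hold for all $r,k>0$.*

*In setting (G),*
$$\pi^*\{\|y-x\|\ge r\}\le\sqrt\kappa\,\exp\!\Big(-\frac{r^2}{8\sigma^2}\Big).\tag{6}$$

*In setting (T), let $p_j(x)$ be the conditional probability under $\pi^*$ that feature $j$ changes, given $x$. Then*
$$\pi^*\{\ell(x,y)\ge k\}\le\sqrt\kappa\,\exp\!\Big(-\frac{(1-\theta)k^2}{2d}\Big),\tag{7}$$
$$\pi^*\{\|p(x)\|\ge r\}\le\sqrt\kappa\,\exp\!\Big(-\frac{(1-\theta)r^2}{8}\Big).\tag{8}$$

**Remark 4.8.** Three points deserve mention.

1. Since the marginals are unchanged, $\pi^*$ serves the same people as $\pi$. It also has exactly the same overall validity under every other context, every other model and the ground truth.
2. For $\mathcal N(0,\Lambda)$, all but a share $\delta$ of the population pay squared cost at most $8\|\Lambda\|_{\rm op}\ln(\sqrt\kappa/\delta)$. This has the form of the bound of Dong et al., but holds for any predictor and any closed convex set of allowed changes.
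3. Inequality (8) covers private costs. If changing feature $j$ costs individual $x$ at most $w_j(x)$, then that individual's expected cost is at most $\|w(x)\|\,\|p(x)\|$. One plan works for all such weights without knowing them.

The next theorem concerns the optimal recourse of each individual. Its statement involves neither plans nor stability.

**Theorem 4.9 (Cheap or Blocked).** *Let $A$ be any accepted set and let $r,k>0$. Define $D$ and $\delta$ in one of the following ways.*

1. *In (G) with $K$ a cone, $D$ is the set of individuals with no recourse at distance less than $r$, and $\delta=e^{-r^2/(8\sigma^2)}$.*
2. *In (T), $D$ is the set of individuals with no recourse that changes fewer than $k$ features, and $\delta=e^{-(1-\theta)k^2/(2d)}$.*
3. *In (T), $D$ is the set of $x$ for which some unit vector $w\ge0$ gives $\sum_{j:\,y_j\ne x_j}w_j\ge r$ for every recourse $y$, and $\delta=e^{-(1-\theta)r^2/8}$.*

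*Then there is a trap $U$ with*
$$\mu(D\setminus U)+\mu(A\cap U)\le\delta.$$

**Remark 4.10.** Without constraints, the only traps are $\emptyset$ and $\mathcal X$. The theorem then reduces to classical concentration of measure, $\min\{\mu(D),\mu(A)\}\le\delta$.

### 4.4 Discussions

For transitive constraints, Proposition 4.1 and Theorem 4.7 describe stable recourse under any context. There is a trap in which the acceptance rate is at most $1/(\kappa+1)$. Almost every rejected individual outside it receives feasible recourse from a $\kappa$-stable plan with the tails of Theorem 4.7. No $\kappa$-stable plan serves more people, whatever it costs.

Theorem 4.9 shows where expensive recourse comes from. For all but a share $\delta$ of the population, anyone who needs it can only reach accepted points in $A\cap U$. A predictor that differs on mass at most $\delta$ removes all of these points. If $A$ is fixed and $\delta=\eta/M$, then with probability at least $1-\eta$ an i.i.d. context of size $M$ contains no example from $A\cap U$. In setting (G), this occurs at $r=\sigma\sqrt{8\ln(M/\eta)}$.

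Dong et al. search over subspaces of size $\min(5,\lceil\sqrt d\rceil)$. In setting (T), subspaces of size $\sqrt{2d\ln(1/\delta)/(1-\theta)}$, chosen separately for each individual, contain a recourse for everyone outside the trap except a share $\delta$. Example 6.2 shows that the order $\sqrt d$ is necessary, so a constant cap cannot suffice in general. These sparsity bounds are informative mainly for large $d$.

## 5. Method

### 5.1 Challenges & Motivations

The classical proofs of transport inequalities couple one feature at a time, and this can destroy feasibility. Take two increasing features, with $\alpha$ uniform on $\{(0,0),(1,1)\}$ and $\beta$ uniform on $\{(1,0),(2,1)\}$. Raising the first feature by one is a feasible coupling. The coupling that changes the first feature least often instead sends $(1,1)$ to $(1,0)$, which is forbidden. All features must therefore be coupled together.

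### 5.2 Constructing the Plan

We keep both marginals and minimize the transport cost subject to the constraints. In (G), we enforce them through a smooth convex penalty and pass to the limit. In (T), we minimize the expected number of changed features and break ties by maximum entropy.

We then move everyone gradually toward their destination. The relative entropy of the moving population is convex in time, and longer moves make it more strongly convex. Stability bounds this entropy at both ends, and it cannot become negative in between. Hence few moves are long.

### 5.3 Certifying Cheap Recourse from Labels

This construction uses the whole distribution. The existence of cheap recourse, however, can sometimes be certified from a sample without any search.

**Corollary 5.1.** *Assume (G) or (T) and fix a context. Query the predictor on $n$ fresh independent individuals. Let $m$ be the size of a maximum matching from the rejected ones to the accepted ones along feasible pairs. With probability at least $1-\eta$, there is a $1$-stable plan for $A_{\mathcal C}$ that has the tails of Theorem 4.7 and mass at least*
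$$\frac mn-\sqrt{\frac{\ln(1/\eta)}{2n}}.$$

The matched individuals may differ in nearly every feature. The certificate is one-sided, since a sample may contain few feasible pairs when many features are constrained.

## 6. Case Studies

We report no experiments. The following examples show that the main exponents are sharp and that some hypotheses are needed.

**Example 6.1 (Feasibility alone gives no cost bound).** Let $\mu=\mathcal N(0,I_2)$, let $x_2$ be immutable, and let $A=\{\varepsilon x_1+x_2\ge0\}$. Every rejected individual has recourse, at optimal cost $|\varepsilon x_1+x_2|/\varepsilon$. This diverges as $\varepsilon\to0$. The trap $U=\{x_2<-\varepsilon r/2\}$ accounts for it: in Theorem 4.9(1), $D\setminus U\subseteq\{x_1\le-r/2\}$ and $A\cap U\subseteq\{x_1\ge r/2\}$.

**Example 6.2 (The exponents are optimal).** Impose no constraints. Under $\mathcal N(0,\sigma^2I)$, the sets $D=\{x_1\le-r/2\}$ and $A=\{x_1\ge r/2\}$ are at distance $r$. Each has mass $e^{-(1+o(1))r^2/(8\sigma^2)}$ as $r/\sigma\to\infty$.

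Under the uniform distribution on $\{0,1\}^d$ with $d-k$ even, the sets $\{\sum_jx_j\le(d-k)/2\}$ and $\{\sum_jx_j\ge(d+k)/2\}$ are $k$ changes apart. Each has mass $e^{-(1+o(1))k^2/(2d)}$ for $\sqrt d\ll k\ll d$.

In both cases, coupling the two sets gives a $1$-stable plan that no rerouting can shorten below $r$ or $k$. So the exponent in (6), and that in (7) at $\theta=0$, cannot be improved.

**Example 6.3 (Sparsity needs transitivity).** Let $d$ be even and let $\mu$ be uniform on $\mathbb Z_{2d}^d$. Allow each feature to stay or to increase by one. Adding one to every feature gives a $1$-stable plan of mass $1/4$ from $\{\sum_jx_j\in[0,d/2)\}$ to $\{\sum_jx_j\in[d,3d/2)\}$, with sums taken modulo $2d$. Every feasible move between these sets changes more than $d/2$ features.

**Example 6.4 (Ordinary concentration is not enough).** Let $Z$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, and let the features be $(Z,\,ZZ^\top/(2\sqrt n))$. This is a $\sqrt2$-Lipschitz image of the sphere, so it has dimension-free Gaussian concentration. Make the second block immutable and accept when $Z_1>0$. The move $Z\mapsto-Z$ gives a $1$-stable plan that serves almost every rejected individual. It is the only move available to a stable plan, and it costs $2\sqrt n$. Thus Theorem 4.7 does not follow from concentration of the population alone.

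## 7. Conclusion

For strongly log-concave populations with convex constraints, and for weakly dependent finite-valued features with transitive per-feature constraints, stable recourse can be made cheap whenever it exists. The result holds for every predictor, and hence for every in-context learner and every context. It remains open whether the rerouted recourse can be found with polynomially many label queries, and how far the assumptions on the population can be weakened.

## Impact Statement

The guarantees concern shares of a population, so they do not protect every individual or small subgroup. They also concern acceptance by a predictor, which need not coincide with real improvement.

## A. Omitted Proofs

### A.1 Proof of Propositions 4.1 & 4.2

We use Strassen (1965, Theorem 11) in the following form, obtained by adding dummy points to equalize the masses and applying inner regularity.

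*Let $\mu_0,\mu_1$ be finite Borel measures on a Polish space, and let $\Omega$ be a relation with closed graph. Among measures on that graph with marginals at most $\mu_0$ and $\mu_1$, the largest mass is attained. It equals the infimum of $\mu_0(E^c)+\mu_1(\Omega(E))$ over compact sets $E$.*

**Proof of Proposition 4.1.** Apply this with $\mu_0=\mu|_D$ and $\mu_1=\kappa\mu|_A$, and call the largest mass $s$. For a trap $U$, put
$$\operatorname{cut}(U)=\mu(D\setminus U)+\kappa\mu(A\cap U).$$
A feasible pair that starts in $U$ ends in $U$. Hence a largest plan $\pi$ satisfies
$$s=\pi\{x\notin U\}+\pi\{x\in U\}\le\mu(D\setminus U)+\kappa\mu(A\cap U).\tag{9}$$
For compact $E$, the set $\Omega(E)$ is a closed trap containing $E$. Therefore $s=\inf_U\operatorname{cut}(U)$.

Traps are closed under countable unions and intersections, and
$$\operatorname{cut}(U\cup U')+\operatorname{cut}(U\cap U')=\operatorname{cut}(U)+\operatorname{cut}(U').$$
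So the nonnegative excess $\operatorname{cut}(U)-s$ is subadditive under unions. If $U_n$ has excess at most $2^{-n}$, then $U=\bigcap_m\bigcup_{n\ge m}U_n$ has excess zero by continuity of measure.

For any minimizer $U$, equality holds in (9), so $\pi$ serves almost all of $D\setminus U$. Finally, $\operatorname{cut}(U)\le\operatorname{cut}(\emptyset)$ gives $\kappa\mu(A\cap U)\le\mu(D\cap U)\le\mu(U)-\mu(A\cap U)$. ∎

**Proof of Proposition 4.2.** From a $\kappa$-stable plan for $A$, delete the pairs with $x\in A'\setminus A$ or $y\in A\setminus A'$. What remains is a $\kappa$-stable plan for $A'$. The deleted mass is at most $\mu(A'\setminus A)+\kappa\mu(A\setminus A')\le\kappa\mu(A\triangle A')$. Now exchange $A$ and $A'$. ∎

### A.2 Proof of Lemma 4.4

We use three standard facts (Ambrosio et al., 2008, Sections 5.5 and 6.1).

- *Kantorovich duality.* For a continuous cost on a compact space, optimal couplings and continuous optimal potentials exist. The sum of the potentials is at most the cost, with equality on the support of an optimal coupling.
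- *Alexandrov's theorem.* At almost every point, a locally semiconcave function has a second-order expansion. Its gradient, where defined, has the corresponding first-order expansion there.
- *Area formula.* If $S$ is approximately differentiable on a Borel set $B$ and $g\ge0$, then $\int_B g(S(x))|\det DS(x)|\,dx=\int g(z)\,\#\{x\in B:S(x)=z\}\,dz$.

Let $\pi_0$ be a feasible coupling, and let $a=d\alpha/d\mu$ and $b=d\beta/d\mu$. Assume first that $\alpha$ and $\beta$ are supported in a compact convex set $\mathcal K\subset\mathcal X$.

**Step 1: a smooth penalty.** Write $K=\bigcap_i\{v:\langle u_i,v\rangle\le s_i\}$ with at most countably many unit vectors $u_i$ and numbers $s_i\ge0$. The function
$$h(v)=\sum_{i\ge1}2^{-i}\big(\langle u_i,v\rangle-s_i\big)_+^3$$
is convex, nonnegative and $C^2$, and it vanishes exactly on $K$. Fix $N>0$ and put $c(v)=\|v\|^2+Nh(v)$. Since $D^2c\succeq2I$, the map $\nabla c$ is a $C^1$ diffeomorphism of $\mathbb R^d$.

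Let $\pi_N$ minimize $\int c(y-x)\,d\pi$ over all couplings of $\alpha$ and $\beta$. By duality, there is a continuous $\psi$ such that, for $\pi_N$-almost every $(x,y)$, the point $y$ attains the minimum in
$$\varphi(x)=\min_{y\in\mathcal K}\,[c(y-x)-\psi(y)].$$
The function $\varphi$ is locally semiconcave on $\mathbb R^d$.

**Step 2: the Jacobian.** If $y$ attains the minimum at $x$, then $x'\mapsto c(y-x')-\varphi(x')$ is minimized at $x$. Wherever $\varphi$ is differentiable, $y$ therefore equals
$$T(x)=x+(\nabla c)^{-1}(-\nabla\varphi(x)).$$
So $\pi_N$ is the law of $(X,T(X))$ with $X\sim\alpha$.

At a point where Alexandrov's theorem applies, put $Q=D^2c(T(x)-x)\succ0$. The second-order condition gives $Q-D^2\varphi\succeq0$, and differentiation gives $DT=Q^{-1}(Q-D^2\varphi)$. Thus $DT$ has real nonnegative eigenvalues. For $0<t<1$ and $T_t=(1-t)\,\mathrm{id}+tT$, the weighted AM–GM inequality yields
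$$\det DT_t\ge(\det DT)^t.\tag{10}$$

For every Borel set $B$ of such points, the area formula gives
$$\int_B b(T)e^{-V(T)}\det DT\,dx\ge\beta(T(B))\ge\alpha(B).$$
Hence, $\alpha$-almost everywhere,
$$b(T(x))\,e^{-V(T(x))}\det DT(x)\ge a(x)\,e^{-V(x)}.\tag{11}$$

**Step 3: $T_t$ is injective.** Suppose $T_t(x)=T_t(x')$, and put $v=T(x)-x$ and $v'=T(x')-x'$. Then
$$T(x')-x=tv+(1-t)v',\qquad T(x)-x'=(1-t)v+tv'.$$
If $v\ne v'$, strict convexity gives $c(T(x')-x)+c(T(x)-x')<c(v)+c(v')$. This contradicts the minimizing properties of $T(x)$ and $T(x')$. So $v=v'$ and $x=x'$.

**Step 4: the inequalities.** Strong convexity gives
$$V(T_t(x))\le(1-t)V(x)+tV(T(x))-\frac{t(1-t)}{2\sigma^2}\|T(x)-x\|^2.$$
Combining this with the area formula for the injective map $T_t$, and with (10) and (11), we obtain
$$1\ge\int_{\mathcal K}e^{-V(T_t)}\det DT_t\,dx\ge\int\frac{\exp\big(\frac{t(1-t)}{2\sigma^2}\|y-x\|^2\big)}{a(x)^{1-t}\,b(y)^{t}}\,d\pi_N.$$
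Taking $t=1/2$ gives (3) for $\pi_N$. Jensen's inequality gives
$$\int\|y-x\|^2d\pi_N\le2\sigma^2\Big(\frac{H(\alpha)}{t}+\frac{H(\beta)}{1-t}\Big),$$
and the infimum over $t$ gives (2).

**Step 5: limits.** Optimality gives $N\int h(y-x)\,d\pi_N\le\int\|y-x\|^2d\pi_0<\infty$. Every weak limit point of $\pi_N$ as $N\to\infty$ is therefore a feasible coupling of $\alpha$ and $\beta$, and it inherits (2) and (3).

For general supports, exhaust $\mathcal X$ by increasing compact convex sets $\mathcal K_n$. Condition $\pi_0$ on $\mathcal K_n^2$, which has mass $m_n\to1$. The resulting marginals converge to $\alpha$ and $\beta$ in total variation. Their densities are at most $a/m_n$ and $b/m_n$, and their entropies converge by dominated convergence. The couplings constructed above for these marginals form a tight sequence. Any limit point couples $\alpha$ and $\beta$, is feasible because $K$ is closed, and satisfies (2) and (3) by lower semicontinuity. ∎

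### A.3 Proof of Lemma 4.5

Let $[x,y]$ be the set of $z$ with $z_j\in\{x_j,y_j\}$ for all $j$. Equivalently, $\ell(x,z)+\ell(z,y)=\ell(x,y)$. Call a coupling $\pi$ with support $E$ *rectangular* if:

- (R1) $\pi(x,y)=a(x)b(y)$ on $E$, for positive functions $a$ and $b$;
- (R2) for every $z$, the set $\{(x,y)\in E:z\in[x,y]\}$ is a product set $P_z\times Q_z$.

Both properties survive conditioning on $\{X\in D\}$. It therefore suffices to show that some optimal feasible coupling is rectangular, and that every rectangular coupling satisfies (4) and (5). The constraints are used only in Step 1.

**Step 1: an optimal feasible coupling is rectangular.** Among the feasible couplings that minimize $\mathbb E\,\ell(X,Y)$, let $\pi$ have maximum Shannon entropy. Since $-u\ln u$ has infinite slope at zero, its support $E$ contains the support of every minimizer.

Every coupling $\pi'$ supported in $E$ is also a minimizer, because $\pi\pm\varepsilon(\pi'-\pi)$ are feasible couplings for small $\varepsilon$. So $\pi$ maximizes entropy among all couplings supported in $E$. Lagrange multipliers for the marginal constraints give (R1).

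For (R2), take $(x,y),(x',y')\in E$ and $z\in[x,y]\cap[x',y']$. By reflexivity, $z$ is reachable from both $x$ and $x'$, and both $y$ and $y'$ are reachable from $z$. By transitivity, $(x,y')$ and $(x',y)$ are feasible. Moreover,
$$\ell(x,y')+\ell(x',y)\le\ell(x,z)+\ell(z,y')+\ell(x',z)+\ell(z,y)=\ell(x,y)+\ell(x',y').$$
Move a small mass from the two original pairs to the two exchanged pairs. The result is a feasible coupling of no greater cost, so it is a minimizer. Hence $(x,y')\in E$ and both triangle inequalities are equalities. In particular $z\in[x,y']$, which proves (R2).

**Step 2: interpolation.** Let $(X,Y)$ have any rectangular law $\pi$, with marginals $\alpha$ and $\beta$. Obtain $Z_t$ from $X$ by replacing each $X_j$ with $Y_j$ independently with probability $t$, and let $\rho_t$ be its law. Fix $0<t<1$ and drop the subscript. For $(x,y)\in P_z\times Q_z$,
$$\mathbb P(X=x,Z=z,Y=y)=a(x)\,t^{\ell(x,z)}\cdot b(y)\,(1-t)^{\ell(z,y)}.\tag{12}$$
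Thus $X$ and $Y$ are conditionally independent given $Z$. Also $\rho=FG$, where
$$F(z)=\sum_{x\in P_z}a(x)t^{\ell(x,z)},\qquad G(z)=\sum_{y\in Q_z}b(y)(1-t)^{\ell(z,y)}.$$
The support of $\rho$ does not depend on $t\in(0,1)$, and all sums below are restricted to it.

Call $(z,z')$ *aligned* if some $(x,y)\in E$ satisfies
$$\ell(x,z)+\ell(z,z')+\ell(z',y)=\ell(x,y).\tag{13}$$
In that case, the pairs in $E$ satisfying (13) are exactly those in $P_z\times Q_{z'}$. One inclusion is immediate. For the other, fix $(x,y)$ satisfying (13), and take $x'\in P_z$ and $y'\in Q_{z'}$. By (R2) at $z$, the pair $(x',y)$ lies in $E$ and satisfies (13), so $x'\in P_{z'}$. By (R2) at $z'$, the pair $(x',y')$ lies in $E$ and satisfies (13). Consequently, for aligned $(z,z')$,
$$\sum_{(x,y)\text{ satisfying (13)}}\pi(x,y)\,t^{\ell(x,z)}(1-t)^{\ell(z',y)}=F(z)G(z').\tag{14}$$

Define the forward and backward rates
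$$\lambda_j(z)=\frac{\mathbb P(Y_j\ne z_j\mid Z=z)}{1-t},\qquad\bar\lambda_j(z)=\frac{\mathbb P(X_j\ne z_j\mid Z=z)}{t},$$
and put $L=\sum_j\lambda_j$ and $\bar L=\sum_j\bar\lambda_j$. By (14),
$$\lambda_j(z)=\sum_{u:\,(z,u)\text{ aligned}}\frac{G(u)}{G(z)},\qquad\bar\lambda_j(z)=\sum_{u:\,(u,z)\text{ aligned}}\frac{F(u)}{F(z)},\tag{15}$$
where $u$ ranges over points that differ from $z$ exactly in feature $j$.

**Step 3: derivatives in $t$.** Differentiating (12) gives $\dot\rho=\rho\,(\bar L-L)$.

Let $\mathcal S$ be the set of quadruples $(z,u,v,z')$ such that $(z,z')$ is aligned, $\ell(z,z')=2$, and $(u,v)$ is an ordering of the other two points of $[z,z']$. For a fixed function $g$, the expectation $\mathbb E[g(Z)\mid X,Y]$ is multilinear in the replacement probabilities of the features. Differentiating twice and using (14) gives
$$\sum_z\ddot\rho(z)g(z)=\sum_{\mathcal S}F(z)G(z')\,\big[g(z)+g(z')-g(u)-g(v)\big].\tag{16}$$

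Put $W=\mathbb E[\ell(X,Y)(\ell(X,Y)-1)]$. We have
$$\sum_{\mathcal S}F(z)G(z')=W,\qquad\mathbb E[L(Z)\bar L(Z)]=\frac{\mathbb E[\ell(X,Z)\,\ell(Z,Y)]}{t(1-t)}=W.\tag{17}$$
The first identity follows from (14) by counting ordered pairs of changed features. The second uses conditional independence and the fact that $\ell(X,Z)$ is binomial given $(X,Y)$.

**Step 4: convexity of entropy.** Let $\mathcal H(t)=H(\rho_t)$. Then
$$\mathcal H''=\sum_z\ddot\rho\,\ln\frac{\rho}{\mu}+\mathbb E(L-\bar L)^2.\tag{18}$$
Apply (16) with $g=\ln(FG/\mu)$. Consider a quadruple whose two features are $i$ and $j$. By the definition of $R_{ij}$, its bracket is at least
$$\ln\frac{G(z)G(z')}{(1+R_{ij})G(u)G(v)}+\ln\frac{F(z)F(z')}{(1+R_{ij})F(u)F(v)}.$$
By $\ln s\ge1-1/s$, its contribution to (16) is at least
$$2F(z)G(z')-(1+R_{ij})\Big[\rho(z)\frac{G(u)G(v)}{G(z)^2}+\rho(z')\frac{F(u)F(v)}{F(z')^2}\Big].$$

The pairs $(z,u)$ and $(z,v)$ are aligned, and $(z,u,v)$ determines $z'$. For fixed $z$, identity (15) therefore bounds the sum of $(1+R_{ij})G(u)G(v)/G(z)^2$ by
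$$\sum_{i\ne j}(1+R_{ij})\lambda_i\lambda_j=L^2-\|\lambda\|^2+\lambda^\top R\lambda\le L^2-(1-\theta)\|\lambda\|^2.$$
For fixed $z'$, the same argument bounds the terms in $F$, with $\bar\lambda$ in place of $\lambda$. Substituting into (18) and using (17),
$$\begin{aligned}\mathcal H''&\ge2W-\mathbb EL^2-\mathbb E\bar L^2+\mathbb E(L-\bar L)^2+(1-\theta)\,\mathbb E\big[\|\lambda\|^2+\|\bar\lambda\|^2\big]\\&=(1-\theta)\,\mathbb E\big[\|\lambda\|^2+\|\bar\lambda\|^2\big].\end{aligned}$$

**Step 5: conclusion.** The value $Z_j$ cannot differ from both $X_j$ and $Y_j$, so conditional independence gives $\lambda_j\bar\lambda_j=0$. Also $\mathbb E\lambda_j=\mathbb E\bar\lambda_j=\mathbb P(X_j\ne Y_j)$. By Jensen's inequality,
$$\mathcal H''\ge(1-\theta)\,\mathbb E\|\lambda+\bar\lambda\|^2\ge4(1-\theta)\sum_j\mathbb P(X_j\ne Y_j)^2.$$
Conditional independence also gives $\mathbb E[\lambda_j(Z)\mid X]=\mathbb P(X_j\ne Y_j\mid X)$. Hence
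$$\mathcal H''\ge(1-\theta)\,\mathbb E\sum_j\mathbb P(X_j\ne Y_j\mid X)^2.$$

Let $\gamma$ be either of these two lower bounds, which do not depend on $t$. The function $\mathcal H$ is continuous and nonnegative on $[0,1]$, so
$$0\le\mathcal H(t)\le(1-t)H(\alpha)+tH(\beta)-\frac\gamma2\,t(1-t).$$
Dividing by $t(1-t)$ and taking the infimum over $t$ gives $\gamma\le2\Delta(\alpha,\beta)^2$. This proves (4) and (5). ∎

### A.4 Proof of Theorem 4.7

Let $\pi$ have mass $s$, which we may assume is positive. The marginals of $\pi/s$ satisfy $\alpha\le\mu/s$ and $\beta\le\kappa\mu/s$. Let $\pi^*$ be $s$ times the coupling given by Lemma 4.4 or Lemma 4.5.

In (G), inequality (3) gives $\int e^{\|y-x\|^2/(8\sigma^2)}d\pi^*\le\sqrt\kappa$. Markov's inequality gives (6).

In (T), restrict $\pi^*$ to an event of mass $q>0$ and normalize. The resulting marginals $\alpha',\beta'$ have densities at most $1/q$ and $\kappa/q$, so
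$$\Delta(\alpha',\beta')^2\le2\big(H(\alpha')+H(\beta')\big)\le4\ln(\sqrt\kappa/q).\tag{19}$$

First take the event $\{\ell(x,y)\ge k\}$. The restricted coupling minimizes $\mathbb E\,\ell$ among the feasible couplings of $\alpha'$ and $\beta'$, since otherwise replacing it would improve $\pi^*$. That minimum is therefore at least $k$. Apply Lemma 4.5 to $\alpha'$ and $\beta'$. By Cauchy–Schwarz, (4) and (19),
$$k^2\le\frac{d\,\Delta(\alpha',\beta')^2}{2(1-\theta)}\le\frac{2d\ln(\sqrt\kappa/q)}{1-\theta},$$
which is (7).

Next take the event $\{\|p(x)\|\ge r\}$. It depends only on $x$, so conditioning on it leaves $p(x)$ unchanged. The conditional form of (5), together with (19), gives $r^2\le8\ln(\sqrt\kappa/q)/(1-\theta)$, which is (8). ∎

### A.5 Proof of Theorem 4.9

In each case $D\subseteq A^c$. In case 1, the complement of $D$ is a projection of a Borel set, so $D$ is $\mu$-measurable.

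Take a largest $1$-stable plan concentrated on $D\times A$, and reroute it by Theorem 4.7. The new plan has the same mass and is still concentrated on feasible pairs in $D\times A$.

In case 1, all these pairs have $\|y-x\|\ge r$. In case 2, they all have $\ell(x,y)\ge k$. In case 3, every served $x$ has a unit vector $w$ with $\langle w,p(x)\rangle\ge r$, so $\|p(x)\|\ge r$. By (6), (7) or (8), respectively, the mass of the plan is at most $\delta$. Proposition 4.1 with $\kappa=1$ now gives the trap. ∎

### A.6 Proof of Corollary 5.1

Choose a maximum matching by a fixed rule on the sample indices. Put mass $1/n$ on each matched pair, and let $\pi$ be the expectation of this random measure. Each sample point is used at most once, so both marginals of $\pi$ are at most $\mu$. Thus $\pi$ is a $1$-stable plan for $A_{\mathcal C}$ of mass $\mathbb E[m]/n$, and Theorem 4.7 reroutes it.

Replacing one sample point changes $m$ by at most one. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(m-\mathbb E m\ge nu)\le e^{-2nu^2}$. Take $u=\sqrt{\ln(1/\eta)/(2n)}$. ∎
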